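\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem,hyperref}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CEGW}{\textsc{Connected Egalitarian Graph Welfare}}

\begin{document}
\title{Tight Approximation Exponents for Egalitarian Connected Allocations on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Egalitarian Connected Allocations on Trees}
\institute{}
\maketitle

\begin{abstract}
We determine how well egalitarian welfare can be approximated when the vertices of a tree are divided into connected bundles among $n$ agents with non-negative additive valuations. The answer depends on the pathwidth of the tree. For every fixed $p\ge1$, we give a randomized algorithm with expected polynomial running time and ratio $n^{1-2^{-p}}\,\mathrm{polylog}\,n$ on trees of pathwidth at most $p$, with no restriction on degrees or on the number of items. We also prove that the ratio $n^{1-2^{-p}-\varepsilon}$ is \NP-hard on these trees for every $\varepsilon>0$, even for maximum degree three and binary valuations. Thus, unless $\NP=\mathsf{RP}$, the optimal exponents for pathwidth $1,2,3,\dots$ are exactly $1/2,3/4,7/8,\dots$. On arbitrary trees we obtain the ratio $n$ and show that $n^{1-\varepsilon}$ is \NP-hard. Once cycles are allowed, $n^{1-\varepsilon}$ is already \NP-hard at pathwidth two.
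\end{abstract}

\section{Introduction}
Many resources are useful only in one piece. A research group wants adjacent offices, and an event needs consecutive time slots. Bouveret et al.~\cite{BCEIP} modelled this by placing indivisible goods on the vertices of a graph and requiring every bundle to be connected. A basic objective in this model is \emph{egalitarian welfare}, the utility of the worst-off agent.

Bandopadhyay et al.~\cite{BDDHS} recently asked how the structure of the graph affects the complexity of welfare maximization. For exact egalitarian solutions their picture is mostly negative. The problem is polynomial on a star and fixed-parameter tractable in the number of agents on trees, but it is \NP-hard on a path and on two disjoint stars. With many agents, exact complexity therefore does not distinguish a path from an arbitrary tree. This leaves open how much welfare an efficient algorithm can secure, and whether a simpler tree helps. To answer this, we consider the optimization version of their problem.

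\begin{definition}[\CEGW]
The input is a connected graph $G=(V,E)$, a set $N$ of $n$ agents, and additive valuations $u_i:V\to\mathbb Z_{\ge0}$. An allocation is a partition $(A_i)_{i\in N}$ of $V$ into connected, possibly empty, bundles. The goal is to maximize $\min_i u_i(A_i)$. We write $\OPT$ for the maximum. A $\rho$-approximation returns an allocation of welfare at least $\OPT/\rho$.
\end{definition}

We show that trees form an infinite hierarchy under approximation, with one level for each value of the pathwidth.

\begin{table}[t]
\centering
\caption{Approximability of \CEGW. Here $p\ge1$ and $\varepsilon>0$ are fixed. The notation $\widetilde\OO$ hides powers of $\log n$, and the algorithms with these ratios run in expected polynomial time.}
\label{tab:results}
\setlength{\tabcolsep}{8pt}\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
\textbf{Structure}&\textbf{Algorithm}&\textbf{\NP-hard ratio}\\
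\midrule
Path, caterpillar, cycle&$\widetilde\OO(n^{1/2})$&$n^{1/2-\varepsilon}$\\
Tree of pathwidth at most $p$&$\widetilde\OO(n^{1-2^{-p}})$&$n^{1-2^{-p}-\varepsilon}$\\
Tree&$n$&$n^{1-\varepsilon}$\\
Graph of pathwidth two&---&$n^{1-\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
Table~\ref{tab:results} lists the results. Throughout, $p$ is a constant.

\medskip\noindent\textbf{Hardness of approximation.}
We prove that the ratio $n^{1-2^{-p}-\varepsilon}$ is \NP-hard on trees of pathwidth at most $p$ (Theorem~\ref{thm:hard}). Competition between agents along one path gives a gap close to $\sqrt n$. Each further unit of pathwidth allows one more layer of independent set instances inside a single bundle, and these layers multiply the gap by about $n^{1/4},n^{1/8},\dots$. The hierarchy is specific to trees, since a chain of cycles already gives the gap $n^{1-\varepsilon}$ (Theorem~\ref{thm:cycles}).

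\medskip\noindent\textbf{A matching algorithm.}
Our main result is an $\widetilde\OO(n^{1-2^{-p}})$-approximation on trees of pathwidth at most $p$ (Theorem~\ref{thm:main}). The guarantee always holds, and only the running time is random. To see where the exponent comes from, cut every optimal bundle into about $\sqrt n$ shares. Inserting a typical share into a partial allocation forces at most about $\sqrt n$ agents to move. We cannot find such a share. However, if some share displaces only $b$ agents, induction on the pathwidth recovers about a $b^{-(1-2^{1-p})}$ fraction of its value (Section~\ref{sec:one}). The two losses multiply to $n^{1-2^{-p}}$.

A second difficulty is that all shares of an agent may contain one vertex of high degree. Serving this agent can then start a long chain of insertions. We compute a distribution of insertions for each link of the chain and show that independent samples can be combined (Section~\ref{sec:all}).

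\subsection{Related Work}
The closest results concern paths. Aumann et al.~\cite{ADH} proved that every ratio below $2$ is \NP-hard, both for indivisible items and for a divisible cake. Kawase et al.~\cite{KRS} obtained the same gap for sparse binary valuations, and gave an $a$-approximation when each agent values at most $a$ items. For indivisible items we know of no published hardness factor above $2$ on trees, and of no published $o(n)$-approximation even on paths. Bei et al.~\cite{BLLS} studied the different question of how much welfare is lost by requiring connectivity.

Without connectivity, the problem is max-min allocation, also called the Santa Claus problem. Asadpour and Saberi~\cite{AS} gave an $\OO(\sqrt n\log^3n)$-approximation. Chakrabarty et al.~\cite{CCK} gave an $\widetilde\OO(m^\varepsilon)$-approximation for $m$ items in time $m^{\OO(1/\varepsilon)}$.

We use several ideas from earlier work. The guards in our reductions follow the blocking agents of~\cite{ADH}, and graph products are a standard means of gap amplification. Our rounding of values and our paths of displaced agents follow the Santa Claus literature, in particular the private items of~\cite{CCK}. Lemma~\ref{lem:spread} is the multiplicative weights method~\cite{AHK}.

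\section{Preliminaries}
\textbf{Notations.} Logarithms are binary. The input tree $T$ has $m$ vertices and is rooted arbitrarily. We write $T_v$ for $v$ together with its descendants. A \emph{leaf} is a vertex without children. A \emph{subtree} $Q$ is a nonempty connected vertex set. Its \emph{top} is its vertex nearest the root, and its \emph{body} $Q^\circ$ is $Q$ without the top. For a vector $w$ on $V$, let $w(Q)=\sum_{v\in Q}w(v)$.

We use two facts repeatedly. First, if two subtrees meet, then one contains the top of the other. Second, disjoint connected bundles in a connected graph can be extended to an allocation, so we need not allocate every vertex.

\medskip\noindent\textbf{Pathwidth.}
A path decomposition is a sequence of vertex sets, called bags, such that every edge lies in a bag and every vertex lies in a nonempty interval of bags. The pathwidth is the minimum size of a largest bag, minus one. Trees of pathwidth at most one are called caterpillars. Let $q\ge1$.
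\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item If deleting a path from a tree leaves components of pathwidth at most $q-1$, then the tree has pathwidth at most $q$. Indeed, add each path vertex to the bags of the components attached to it, and join these sequences by the edges of the path.
\item If $T_v$ has pathwidth at most $q$, then deleting two suitable downward paths from $v$ leaves components of pathwidth at most $q-1$. Indeed, the paths to a vertex of the first and of the last nonempty bag together meet every nonempty bag.
\end{enumerate}

\noindent\textbf{Two tools.} The first tool cuts a bundle into pieces. The second produces a set that is light for a weight vector we do not know.

\begin{lemma}\label{lem:split}
Let $u$ be a valuation, $Q$ a subtree with $u(Q)>0$, and $k\ge1$ an integer. In time polynomial in $k$ and the input size, one can list $k$ subtrees of $Q$, each of value at least $u(Q)/(4k)$, whose bodies are pairwise disjoint and contain none of the $k$ tops. Either all are the same singleton, or none is a singleton.
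\end{lemma}
\begin{proof}
Put $\theta=u(Q)/(4k)$. If some vertex has value at least $\theta$, repeat it $k$ times. Otherwise take a deepest vertex $v$ whose proper descendants in $Q$ have value at least $\theta$. Each branch below $v$ has value less than $2\theta$. So a minimal set of branches of value at least $\theta$ has value less than $2\theta$. Output these branches together with $v$, delete the branches, and repeat.

The final remainder has value less than $2\theta$, so we output at least $2k$ subtrees. Join each of them to the one, if any, whose body contains its top. This defines a forest. Two-color it and keep $k$ subtrees of one color.\qed
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\delta>0$. Suppose that, for each probability vector $z$ on $V$, a procedure returns a set $F$ with $z(F)\le\delta$. Then $\lceil\log(2m)/\delta\rceil$ calls yield a list of sets such that every vertex lies in at most a $3\delta$ fraction of them. In particular, for every $y\ge0$, some listed set has $y(F)\le3\delta\,y(V)$.
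\end{lemma}
\begin{proof}
Start with unit weights. In each round, call the procedure on the normalized weights and double the weights on $F$. After all $r$ rounds the total weight is at most $m(1+\delta)^r$. So no vertex was doubled more than $\log m+2\delta r\le3\delta r$ times.\qed
\end{proof}

\section{Hardness of Approximation}
Let $\alpha(H)$ denote the independence number of $H$. We use the theorem of H{\aa}stad~\cite{Has}, as derandomized by Zuckerman~\cite{Zuc}: for every $\delta\in(0,1/2)$, it is \NP-hard to distinguish $h$-vertex graphs with $\alpha(H)\ge h^{1-\delta}$ from those with $\alpha(H)\le h^\delta$. Recall also that the $k$-th lexicographic power $H^k$ has $h^k$ vertices and independence number $\alpha(H)^k$.

\begin{theorem}\label{thm:hard}
Fix $p\ge1$ and $0<\varepsilon<1/2$. The \CEGW{} problem is \NP-hard to approximate within $n^{1-2^{-p}-\varepsilon}$ on trees of pathwidth at most $p$ and maximum degree at most three, even with values in $\{0,1\}$. For $p=1$, this holds on paths.
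\end{theorem}
\begin{proof}
We reduce from \textsc{3-Coloring}. Let $\Gamma$ be a graph on $r$ vertices, and fix a small $\delta>0$. Compute an $h$-vertex graph $H$ with $\alpha(H)\ge h^{1-\delta}$ if $\Gamma$ is 3-colorable, and $\alpha(H)\le h^\delta$ otherwise. After passing to a power of polynomial size, we may assume that $h^\delta\ge7pr^2$.

A \emph{slot} is a path on $h^{2^p}$ vertices. A \emph{guard} is an agent who values the vertices of two slots at $1$ and all others at $0$. Distinct guards have disjoint slots.

\medskip\noindent\textbf{Gadgets.}
We define trees $G_1,\dots,G_p$, each with a distinguished path called its spine. The tree $G_1$ is a single vertex, called a \emph{prize}. For $q\ge2$, the spine of $G_q$ has one vertex for each vertex $a$ of $H^{2^{q-2}}$. At this spine vertex we attach a \emph{tooth}: a path with one slot for each edge at $a$, followed by the spine of a new copy of $G_{q-1}$. Each edge of $H^{2^{q-2}}$ has a guard for its two slots. By induction, $G_q$ has at most $(q-1)h^{2^{q-1}}$ guards.

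Call a connected set \emph{safe} if it does not contain both slots of any guard. Put $a_q=\alpha(H)^{2^{q-1}-1}$. If a connected set has prizes in two or more teeth, it contains all slots at the start of these teeth. For a safe set, these teeth therefore form an independent set. By induction, a safe set has at most $a_q$ prizes in any copy of $G_q$. Conversely, choosing maximum independent sets recursively gives a connected set that contains the spine and $a_q$ prizes, and is disjoint from one slot of each guard.

\medskip\noindent\textbf{The instance.}
Put $\ell=h^{2^{p-1}}$. The main path has a block for every pair $(i,c)$, where $i\in V(\Gamma)$ and $c\in\{1,2,3\}$. A block consists of $\ell$ sections. A section is a \emph{gate}, which is a sequence of slots, followed by the spine of a copy of $G_p$. For each edge $ij$ of $\Gamma$, each color $c$, each gate of $(i,c)$ and each gate of $(j,c)$, we create a guard with one slot in each of the two gates. Finally, every $i\in V(\Gamma)$ is an agent who values exactly the prizes in its three blocks.

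The tree has polynomial size and maximum degree at most three. It has pathwidth at most $p$ by (P1), and it is a path if $p=1$. Moreover,
\[
n\le r+3r^2\ell^2+3r(p-1)\ell^2\le h^{2^p+\delta}.
\]

\noindent\textbf{The gap.}
Given a proper coloring, let agent $i$ take the block of its color with $a_p$ prizes from each gadget. Every guard has a free slot, so $\OPT\ge\ell a_p$.

Conversely, suppose that every agent has utility greater than $a_p$. Since the guards have positive utility, the bundle of each $i\in V(\Gamma)$ is safe. It thus contains prizes from two of its gadgets, and hence the whole gate preceding the later one. Give $i$ the color of that gate. Two neighbors with the same color would leave a guard with nothing, so the coloring is proper.

The ratio between the optima in the two cases is therefore at least
\[
\ell\,h^{(1-2\delta)(2^{p-1}-1)}\ge n^{(1-2\delta)(2^p-1)/(2^p+\delta)}.
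\]
The exponent tends to $1-2^{-p}$ as $\delta\to0$.\qed
\end{proof}

Taking $p$ large gives the following.

\begin{corollary}
For every $\varepsilon\in(0,1)$, the ratio $n^{1-\varepsilon}$ is \NP-hard on trees of maximum degree three with values in $\{0,1\}$.
\end{corollary}

This exponent is optimal for trees. With cycles, it is reached at pathwidth two.\footnote{Statements marked ($\clubsuit$) are proved in the Appendix.}

\begin{theorem}[$\clubsuit$]\label{thm:linear}
The \CEGW{} problem has a deterministic polynomial-time $n$-approximation on trees.
\end{theorem}

\begin{theorem}[$\clubsuit$]\label{thm:cycles}
For every $\varepsilon\in(0,1)$, the ratio $n^{1-\varepsilon}$ is \NP-hard on connected graphs of pathwidth two with values in $\{0,1\}$.
\end{theorem}

\section{Growing a Bundle for One Agent}\label{sec:one}
From now on $T$ has pathwidth at most $p$. In this section we insert one new bundle into a partial allocation and find new bundles for the agents it displaces.

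\medskip\noindent\textbf{Normalization.}
Assume $\OPT>0$. By trying all powers of two, we guess $t$ with $\OPT/2<t\le\OPT$. Replace $u_i(v)$ by $\min\{m,\lfloor2m\,u_i(v)/t\rfloor\}$. There are now disjoint subtrees $B_i$ with $u_i(B_i)\ge m$, which we use only in the analysis. An allocation of new welfare $\tau$ is a $(4m/\tau)$-approximation for the original instance.

As values are integers of size at most $m$, the knapsack dynamic program on trees runs in polynomial time. It finds a minimum-weight subtree that has a given top, avoids a given set, and has at least a given value.

\medskip\noindent\textbf{Parameters.} Let $L=3\lfloor\log n\rfloor+4$, so that $\sum_{k\le2n}1/k\le L$. Put
\begin{gather*}
\gamma_q=1-2^{1-q},\qquad K_0=1,\qquad K_q=10^5L^5K_{q-1}^2,\qquad K=K_p,\\
\lambda=100LK,\qquad \beta=\lceil\lambda^2\sqrt n\,\rceil,\qquad
\sigma=\frac{m}{4\beta K(L+1)\lceil n^{\gamma_p/2}\rceil},\qquad \tau=\frac{\sigma}{4L^2}.
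\end{gather*}
Here $L$, $K$ and $\lambda$ are polylogarithmic in $n$. We aim for welfare $\tau$. A subtree $Q$ is \emph{rich} for agent $j$ if $u_j(Q)\ge\sigma$.

\subsection{States, Positions and Plans}
Each agent keeps several acceptable bundles, so that it can afford to lose a few. A \emph{holding} of agent $j$ is a list of between $1$ and $L$ subtrees, called \emph{copies}, each worth at least $\tau$ to $j$. It has one of two types.
\begin{itemize}
\item In a \emph{seated} holding, the copies have pairwise disjoint bodies and a common top, called the \emph{seat}.
\item In an \emph{unseated} holding, the copies are pairwise disjoint and none is a singleton. There is no seat.
\end{itemize}
The vertices and tops of a holding are those of its copies. A \emph{state} gives pairwise disjoint holdings to some agents, called \emph{served}. Let $X$ be the set of all their tops, and let $D$ be the set of all their vertices other than seats. A subtree $Q$ is \emph{admissible} if its top is not in $D$ and $Q^\circ\cap X=\emptyset$. If an admissible subtree meets a holding, then its top lies in the holding and must be the seat.

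Fix a state, a valuation $u$ and a vertex $x$. We will grow a subtree $R$ with top $x$. A \emph{position} consists of $R$, two sets $X$ and $D$, and a set of \emph{options} for every served agent. Initially $R=\{x\}$, the sets $X,D$ are those of the state, and the only option of an agent is its holding. Admissibility in a position refers to its current $X$ and $D$. There are two operations, whose costs depend on given weights $w\ge0$.
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item Give an agent a new option $Q$ that is rich for it, admissible and disjoint from $R$. The seat of $Q$ is its top. Add the top to $X$ and the body to $D$. The cost is $1+w(Q)$.
\item Add to $R$ a vertex $v$ whose parent is in $R$, and delete all options having $v$ as a top. The cost is $w(v)$, plus $1$ if $v\in X$.
\end{enumerate}
An \emph{extension} is a sequence of operations, and its cost is their total cost. The following invariants hold.
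\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item The tops of an option lie in $X$, and its vertices other than the seat lie in $D$.
\item Two options are disjoint unless they have the same seat.
\item Options created by (O1) are disjoint from $R$.
\item No leaf lies in $X\cap D$.
\end{enumerate}
Here (I2) follows from (I1) and admissibility. For (I3), the growing set $R$ can enter such an option only through its top. For (I4), the set $X\cap D$ never changes, and it consists of tops of copies that are not singletons.

A position is \emph{settled} if every served agent can be assigned one of its options so that the seats are distinct. This is a bipartite matching condition.

The next notion certifies that there is room to add a set $Z$ to $R$, where $Z\cap R=\emptyset$. A \emph{reserve} for an agent is a nonempty list of rich admissible subtrees with pairwise disjoint bodies. A singleton may be repeated. The \emph{support} of a reserve is the union of its members. A \emph{plan for $Z$} gives each served agent either a reserve or one of its options, such that:
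\begin{itemize}
\item the supports are pairwise disjoint and avoid $R\cup Z$;
\item the chosen options have no top in $Z$, and their seats are distinct and lie in no support.
\end{itemize}
The \emph{cost} of the plan is $w(Z)+|Z\cap X|$, plus $1+w(W)$ for each support $W$. Its \emph{strength} is the minimum length of a reserve, or $\infty$ if there is none. Its \emph{top vector} $y$ is obtained by letting every reserve divide one unit of mass equally among its members and place it on their tops. The algorithm never knows a plan.

The following observation lets us divide one plan among many sets.

\begin{lemma}\label{lem:closure}
Let each agent be assigned at most one option. Let $Z_1,\dots,Z_g$ and $Y_j$ $(j\in N)$ be pairwise disjoint vertex sets. Draw an arc $j\to l$ if the seat assigned to $l$ lies in $Y_j$. Let $C_k$ consist of the agents whose option has a top in $Z_k$ and all agents reachable from them. Then each agent lies in at most $L$ of the sets $C_k$.
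\end{lemma}
\begin{proof}
All in-degrees are at most one, so each agent is reachable from at most one agent of in-degree zero. An agent with a top in some $Z_k$ has in-degree zero, since it has no seat or its seat is in $Z_k$. Finally, an option has at most $L$ tops.\qed
\end{proof}

\subsection{Serving the Displaced Agents}
\begin{lemma}\label{lem:settle}
Given a position with at most $2n$ served agents, weights $w$ and $0<b\le n$, one can compute in polynomial time a list of extensions, each of cost at most $2Lb$, with the following property. For every plan of cost at most $b$ and strength at least $100Lb$, some listed extension is settled and leaves at least half of each reserve admissible.
\end{lemma}
\begin{proof}
For the purposes of matching, give every unseated option a private artificial seat.

\medskip\noindent\textbf{One run.}
Given a probability vector $z$, define the \emph{price} of a subtree $Q$ as $1+w(Q)+50Lb^2z(Q^\circ)$. Suppose that a maximum matching of agents to seats of their options leaves out $d\ge1$ agents. Try $X'=X$ and every $X'=X\cup\{v\}$. Keep the edges given by existing options, at price zero. For each agent $j$ and each $x'\in X'$, add an edge for the cheapest subtree that (O1) allows for $j$, has top $x'$, and has a body avoiding $X'$. Find a cheapest matching that leaves out $d-1$ agents.

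If its price is at most $2b/d$ for some $X'$, create its new options and repeat. They can be created one after another, since their tops lie in $X'$ and their bodies avoid $X'$. Otherwise stop. The total price is at most $\sum_d2b/d\le2Lb$. So the cost is at most $2Lb$, and the set $F$ of vertices added to $D$ has $z(F)\le1/(25b)$. We output the runs produced by Lemma~\ref{lem:spread}.

\medskip\noindent\textbf{Correctness.}
The top vector of the plan has $y(V)\le b$, so some run has $y(F)<1/4$. In this run, less than a quarter of each reserve has its top in $F$. At most $2Lb$ vertices enter $X$, and each lies in at most one body of a reserve. Thus at least half of each reserve remains admissible throughout.

Consider an iteration of this run. A reserve with support $W$ has at least $50Lb$ admissible members, so one of them has $z(Q^\circ)\le z(W)/(50Lb)$. These members and the options of the plan match all agents at total price at most $2b$. Comparing with the current maximum matching gives $d$ disjoint augmenting paths, one of which has price at most $2b/d$.

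On this path, the top of every new subtree is already a seat, except possibly the top $v$ of the last one. The bodies of the new subtrees avoid $v$, because the supports are disjoint. So the path is available for one of the sets $X'$, and the run continues until it is settled.\qed
\end{proof}

\subsection{Induction on the Pathwidth}
\begin{lemma}\label{lem:grow}
For $1\le q\le p$ there is a polynomial-time algorithm with the following behavior. It receives a position, weights $w$, numbers $U>0$ and $0<b\le n/K_q$, and a vertex $v$ such that either $R=\{v\}$, or $v\notin R$ and its parent is in $R$. It reports failure, or returns a settled extension of cost at most $K_qb$ that adds to $R$ only vertices of $T_v$ and achieves
\[
u(R\cap T_v)\ge\frac{U}{K_q\max\{1,b\}^{\gamma_q}}.
\]
It does not fail if $T_v$ has pathwidth at most $q$ and there is a subtree $P$ with top $v$ and $u(P)\ge U$ such that $P\setminus R$ has a plan of cost at most $b$ and strength at least $K_qb$.
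\end{lemma}
\begin{proof}
The requirements on the output can be checked. So we may assume that $P$ exists, and make a constant number of guesses from polynomial lists.

\medskip\noindent\textbf{The spine.}
Let $S$ be the intersection of $P$ with the two paths of (P2). It is itself a union of two downward paths from $v$, so we can guess it. We call the components of $P\setminus S$ \emph{parts}. Each part is $P\cap T_c$ for a child $c$ of a vertex of $S$, where $T_c$ has pathwidth at most $q-1$.

Add $S$ to $R$, at cost at most $b$. Apply Lemma~\ref{lem:settle}, guess the promised extension, and remove the inadmissible members of the reserves. The position is now settled. Since $X$ gained at most $2Lb$ vertices, we have a plan for $P\setminus S$ of cost at most $b_1=3Lb\le n$ and strength at least $K_qb/2$.

Suppose that $S$ and the parts avoiding $X$ have total value at least $U/2$. Then dynamic programming extends $R$ to this value using vertices outside $X$ of total weight at most $b$. No option is deleted, and we are done.

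Otherwise the parts meeting $X$ have value at least $U/2$, and there are at most $b_1$ of them. By the harmonic bound, for some integer $1\le g\le b_1$ there are $g$ such parts of value at least $\theta=U/(2Lg)$ each. We guess $g$ and fix these parts.

\medskip\noindent\textbf{The case $q=1$.}
The $g$ parts are leaves in $X$, and by (I4) they are admissible singletons. Introduce $g$ dummy agents, regarded as served but without options. They have value $\lceil\sigma\rceil$ for each leaf $c\notin R$ with parent in $S$ and $u(c)\ge\theta$, and value zero elsewhere. Any option created for a dummy is one of these leaves.

Give each dummy one of the $g$ parts, repeated many times, as its reserve. This yields a plan for $\emptyset$ of cost at most $b_1$ and strength at least $100Lb_1$. Lemma~\ref{lem:settle} settles the position at cost at most $2Lb_1$. Add the $g$ leaves assigned to the dummies to $R$, at no greater cost, and discard the dummies. The options assigned to the other agents survive by (I2). The value gained is at least $U/(2L)$, and the total cost is at most $b_1+4Lb_1\le K_1b$.

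\medskip\noindent\textbf{The case $q\ge2$.}
Write $K'=K_{q-1}$ and $\gamma'=\gamma_{q-1}$, and put
\[
b'=\frac{12Lb_1}{g},\qquad \Lambda=1000L^2K',\qquad
J=\Bigl\lceil\frac{g^2}{\Lambda b_1}\Bigr\rceil,\qquad \xi=\frac{12}{1000L}.
\]
Note that $1\le b'\le36L^2b$. A run for a probability vector $z$ has up to $J$ rounds. In each round, for every child $c\notin R$ of a vertex of $S$, call the algorithm for $q-1$ at $c$ with weights $w+b_1z$, target $\theta$ and budget $b'$. Accept one successful call, or stop if there is none.

Let $F$ be the set of vertices added to $R$ or $D$ before round $J$. These rounds cost at most $(J-1)K'b'\le\xi g$ under $w+b_1z$, so $z(F)\le\xi g/b_1$. The top vector of our plan has $y(V)\le b_1$. Hence one of the runs produced by Lemma~\ref{lem:spread} has $y(F)\le3\xi g$. We claim that this run completes all $J$ rounds.

Consider the start of a round. Call an agent \emph{damaged} if its option in the plan has been deleted, or if at least a quarter of its reserve has tops in $F$. The options of the plan are disjoint and each deletion costs at least $1$. So at most $\xi g+4y(F)\le13\xi g$ agents are damaged. From the reserves of the undamaged agents, remove the members that are inadmissible or meet $R$. Such a member has its top in $F$, or has one of the at most $\xi g$ new vertices of $X$ in its body. Each of these reserves therefore keeps at least $K_qb/4\ge K'b'$ members.

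Apply Lemma~\ref{lem:closure} to an assignment that settles the current position. Let the sets $Z_k$ be those of the $g$ parts whose trees $T_c$ have not been used. For an undamaged agent $j$, let $Y_j$ consist of the tops of its reserve, or of the seat (if any) of its option in the plan. For all other agents let $Y_j=\emptyset$.

Suppose that $C_k$ contains no damaged agent. Let the agents in $C_k$ follow the plan, and let all others keep their assigned options. This is a plan for $Z_k$. Indeed, a seat assigned outside $C_k$ lies in no $Y_j$ with $j\in C_k$, and it lies in no admissible body. By Lemma~\ref{lem:closure}, the costs of these plans under $w+b_1z$ sum to at most $L(b_1+b_1+\xi g)\le3Lb_1$.

Among the $g$ parts, at most $J-1\le g/1000$ lie in used trees. At most $13L\xi g<g/6$ have a damaged agent in $C_k$, and at most $g/4$ have a plan of cost above $b'$. Some part remains, and the call at its top succeeds by induction. This proves the claim.

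The $J$ rounds gain value at least
\[
\frac{J\theta}{K'(b')^{\gamma'}}\ge\frac{U}{24L^2K'}\cdot\frac{J}{g\,(b_1/g)^{\gamma'}}.
\]
Recall that $\gamma_q=(1+\gamma')/2$. If $g\le\sqrt{b_1}$, the last fraction is at least $b_1^{-\gamma_q}$, because $J\ge1$. Otherwise it is at least $(g/b_1)^{1+\gamma'}/\Lambda\ge b_1^{-\gamma_q}/\Lambda$. Since $24L^2K'\Lambda\cdot3L\le K_q$, the value is as required. The cost is at most $b_1+gK'b'\le K_qb$.

\medskip\noindent\textbf{Running Time.}
Each level makes polynomially many calls to the next, on numbers of polynomial length. There are at most $p$ levels.\qed
\end{proof}

\section{Approximation on Trees of Bounded Pathwidth}\label{sec:all}
A bundle grown at $x$ may take away the seat $x$ of another agent, who then needs a bundle in turn. We first search for a chain of such insertions, and then make them compatible.

Fix a state. A \emph{modification} for agent $i$ at $x$ consists of a subtree $R$ with top $x$ and $u_i(R)\ge(L+1)\sigma$, and a rich admissible subtree $Q_j$ for each agent $j$ in a set of served agents called \emph{movers}. All these subtrees must be pairwise disjoint. The \emph{footprint} is $F=R^\circ\cup\bigcup_jQ_j$, and every agent whose holding has a top in $F$ must be a mover. This last condition implies:
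\begin{equation}\label{eq:copy}
\text{a copy of a non-mover that meets $R$ or some $Q_j$ contains $x$.}
\end{equation}

Start at an agent $j_1$ whose holding has a top in $R^\circ$. As long as the top of $Q_{j_a}$ is a seat, let $j_{a+1}$ be its owner. We call $j_1,j_2,\dots$ a \emph{track}. As in Lemma~\ref{lem:closure}, the tracks are disjoint paths. We always discard the movers that lie on no track, which leaves a modification.

\subsection{Finding a Chain}
Let $w\ge0$ be weights with $w(V)=n$, and let $N_0$ be a nonempty set of unserved agents. The search carries an integer budget $\nu\le5Ln$ and a vector $f\ge0$ that records where earlier movers may go.

A \emph{step} from $(i,\nu,f)$ consists of a vertex $x$, integers $0\le\nu'<\nu$ and $1\le\mu\le\beta$, and a nonempty list $\mathcal M$ of modifications for $i$ at $x$, subject to four conditions.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
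\item Either $\mu\ge\beta/4$ (a \emph{wide} step), or else $\nu'\le\nu/2$ and $\mu\ge\beta\nu'/(4\nu)$ (a \emph{narrow} step).
\item In each member, the number of movers plus $w(F)$ is at most $\lambda(\nu-\nu')/\beta$.
\item Each member has $f(F)\le1/\lambda$.
\item Each vertex lies in the footprints of at most a $\lambda/\mu$ fraction of the members.
\end{enumerate}
Let $f_{\mathcal M}(v)$ be the fraction of members in which $v$ is the top of some $Q_j$.

\medskip\noindent\textbf{Building a step.}
Given $(x,\nu',\mu)$ satisfying (S1), put $b=8(\nu-\nu')/\beta$ and $\eta=16L/\lambda^2$. Note that $3Kb\le\sqrt n\le\beta/2$. For a probability vector $z$, apply Lemma~\ref{lem:grow} to the initial position at $x$, with $q=p$, $u=u_i$, $U=m/(4\beta)$, budget $3b$, and weights
\begin{equation}\label{eq:weights}
w+\frac b\eta f+\frac{b\mu}{2L}z.
\end{equation}
A successful call gives $u_i(R)\ge(L+1)\sigma$. Take a settling assignment, and let the movers be the agents assigned a new option. By (I2) and (I3), this is a modification. The cost bound $3Kb$ gives (S2), as well as $f(F)\le3K\eta\le1/\lambda$ and $z(F)\le6KL/\mu$. So Lemma~\ref{lem:spread} produces a list satisfying (S2)--(S4), unless some call fails. In that case we reject the triple.

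\medskip\noindent\textbf{The search.}
At $(i,\nu,f)$, try to build a step for every triple. If a step is built and $x$ is not a seat, stop and return the steps on the current search path. We call them a \emph{chain}. If $x$ is the seat of an agent $l$, $\nu'\ge1$, and the pair $(l,\nu')$ is unmarked, recurse on $(l,\nu',f+f_{\mathcal M})$. If no triple leads to a chain, mark $(i,\nu)$ and backtrack. We start from every $(i,\nu,0)$ with $i\in N_0$ and $1\le\nu\le5Ln/|N_0|$.

Budgets decrease along the search path and there are at most $5Ln^2$ pairs, so the search takes polynomial time. By (S2), any choice of one modification per step of a search path has at most $5Ln\lambda/\beta\le\beta/\lambda^2$ movers in total. In particular, $f(V)\le\beta/\lambda^2$.

For the analysis, apply Lemma~\ref{lem:split} to every $B_i$ with $k=\beta$. We call the resulting subtrees the \emph{shares} of $i$. Each is worth at least $m/(4\beta)\ge\sigma$ to $i$. Let $y^*$ place mass $1/\beta$ on the top of each share. Then $y^*(V)=n$, and $y^*$ does not depend on the state.

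\begin{lemma}\label{lem:chain}
If $y^*(D)\le60L^2\lambda n/\beta$, then the search returns a chain.
\end{lemma}
\begin{proof}
Call an agent \emph{bad} if fewer than $\beta/2$ of its shares are admissible. Since $|X|\le Ln$ and the bodies of all shares are disjoint, the number of bad agents is at most
\[
4y^*(D)+4Ln/\beta\le244L^2\lambda n/\beta\le\beta/(8L).
\]

\noindent\textbf{Budgets.}
Apply Lemma~\ref{lem:closure} to the holdings, with the bodies of all $n\beta$ shares as the sets $Z_k$, and the tops of the shares of $j$ as $Y_j$. Write $C(P)$ for the set of agents associated with the share $P$. For a vector $a\ge0$, define
\[
a[P]=a(P^\circ)+\sum_{j\in C(P)}a(B_j),\qquad\text{so that}\qquad\sum_Pa[P]\le2L\,a(V).
\]
Let $\kappa(P)=w[P]+|P^\circ\cap X|+|C(P)|$. These numbers sum to at most $4Ln$. Put $c_i=1+\lfloor\sum_P\kappa(P)\rfloor$, where $P$ ranges over the shares of $i$.

Unserved agents have in-degree zero, so they are the roots of disjoint out-trees in the digraph of Lemma~\ref{lem:closure}. These out-trees avoid every $C(P)$. For an agent $i$ in one of them, let $\nu(i)$ be the sum of $c_j$ over $i$ and its descendants. Since $\sum_jc_j\le5Ln$, some $i\in N_0$ has $\nu(i)\le5Ln/|N_0|$.

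It suffices to show that no pair $(i,\nu(i))$ is ever marked. Suppose that $(i,\nu)$ is the first such pair to be marked, and let $f$ be the vector of that call.

\medskip\noindent\textbf{Choosing the triple.}
Call a share $P$ of $i$ \emph{nice} if $C(P)$ has no bad agent, $\kappa(P)\le8c_i/\beta$, and $f[P]\le\eta$. Each condition excludes at most $\beta/8$ shares, so at least $\beta/2$ shares are nice. For each top $x$ of a nice share, let $\mu_x$ be the number of nice shares with top $x$. Let $\nu_x=\nu(l)$ if $x$ is the seat of $l$, and $\nu_x=0$ if $x$ is not a seat. Then $\sum_x\nu_x\le\nu-c_i$.

If some $\mu_x\ge\beta/4$, choose this $x$. Otherwise discard the at most one $x$ with $\nu_x>\nu/2$. The remaining $\mu_x$ sum to at least $\beta/4$, so we can choose a remaining $x$ with $\nu_x/\mu_x\le4\nu/\beta$. In both cases $(x,\nu',\mu)=(x,\nu_x,\mu_x)$ satisfies (S1), and $b\ge8c_i/\beta$.

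\medskip\noindent\textbf{The triple is not rejected.}
For any $z$, one of the $\mu$ nice shares at $x$ has $z[P]\le2L/\mu$. Give each agent in $C(P)$ its admissible shares as a reserve, and give every other served agent its holding. Since $i\notin C(P)$, the supports avoid $P$. By the definition of $C(P)$, this is a plan for $P^\circ$. Its strength is at least $\beta/2\ge3Kb$, and its cost under~\eqref{eq:weights} is at most $3b$. So no call to Lemma~\ref{lem:grow} fails, and the step is built.

As the search did not stop, $x$ is the seat of an agent $l$. Then $(l,\nu(l))$ must have been marked before $(i,\nu)$, a contradiction.\qed
\end{proof}

\subsection{Combining the Steps of a Chain}
An \emph{improvement} for an unserved agent $i$ is a family of pairwise disjoint subtrees, each labelled with an agent for whom it is rich. The labels must include $i$ and may repeat. Among all copies of agents that are not labels, the family may meet at most one.

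\begin{lemma}\label{lem:combine}
From any chain returned by the search, one can compute in expected polynomial time an improvement for an agent of $N_0$ whose bodies have total $w$-weight at most $5L\lambda n/(\beta|N_0|)$.
\end{lemma}
\begin{proof}
If two steps use the same vertex $x$, delete the later one and all steps between them. We obtain steps for agents $i_1,\dots,i_k$ at distinct vertices $x_1,\dots,x_k$, where $k\le n$. For $t<k$ the vertex $x_t$ is the seat of $i_{t+1}$, and $x_k$ is not a seat.

\medskip\noindent\textbf{Sampling.}
Draw $L$ modifications from each list, uniformly and independently. A sample is \emph{spoiled} if its footprint contains the top of a mover's subtree in a sample of another step.

Consider a wide step, and fix the samples of the other steps. They have at most $L\beta/\lambda^2$ movers. By (S4), each sample of this step is spoiled with probability at most $4L/\lambda\le1/2$, independently of the others. So all $L$ are spoiled with probability at most $2^{-L}\le1/(8n)$.

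Now consider one sample of a narrow step. By (S3), earlier steps spoil it with probability at most $L/\lambda$. By (S2), the samples of later steps have at most $L\lambda\nu'/\beta$ movers. By (S4) and (S1), they spoil it with probability at most
\[
\frac{L\lambda\nu'}{\beta}\cdot\frac\lambda\mu\le\frac{4L\lambda^2\nu}{\beta^2}\le\frac L\lambda.
\]
Every narrow step halves the budget, so there are at most $1+\log(5Ln)\le2L$ of them. Hence, with probability at least $7/8-4L^2/\lambda\ge1/2$, every step $t$ has an unspoiled sample $M_t$. We resample until this happens, and write $R_t$ and $F_t$ for the subtree $R$ and the footprint of $M_t$.

\medskip\noindent\textbf{Resolving intersections.}
We label $R_t$ with $i_t$, and each $Q_j$ with $j$. Since the samples are unspoiled and the $x_t$ are distinct, comparing tops shows the following for $s\ne t$:
\begin{equation}\label{eq:meet}
\text{subtrees of $M_s$ and $M_t$ can meet only if $x_s\in F_t$ or $x_t\in F_s$.}
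\end{equation}
The same argument applies, with the smaller footprints, after subtrees or branches have been removed. If no such containment occurs, then all the subtrees together form an improvement by~\eqref{eq:copy}, because $x_k$ lies in at most one copy.

Otherwise let $t$ be minimal such that a containment occurs for some $s<t$. The subtrees of $M_1,\dots,M_{t-1}$ are then pairwise disjoint.

\emph{Case 1: $x_s\in F_t$ for some $s<t$.} Take the least such $s$. Then $i_{s+1}$ is a mover of $M_t$. Keep $M_1,\dots,M_s$. From $M_t$, keep only the subtrees of the mover $i_{s+1}$ and of the agents after it on its track. These avoid $x_1,\dots,x_{s-1}$ by the choice of $s$. They also avoid $x_s$, which lies in $R_t^\circ$ or in the preceding subtree of the track. So the family is disjoint. Every holding it meets belongs to a label, and hence it is an improvement.

\emph{Case 2: otherwise.} Now $x_t\in F_s$ for exactly one $s<t$. Suppose first that some component of $R_s-x_s$ is rich for $i_s$. Keep $M_1,\dots,M_s$, with $R_s$ replaced by this component. By~\eqref{eq:copy}, a copy of a non-label that is met contains $x_s$ and meets the component. So its body contains the top of the component. There is at most one such copy, and we are done.

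Suppose now that no component of $R_s-x_s$ is rich. We shrink $M_s$ so that it avoids $x_t$. If $x_t\in R_s^\circ$, delete the component containing $x_t$. Otherwise $x_t\in Q_{j_a}$ for some track $j_1,j_2,\dots$. In that case drop the movers $j_1,\dots,j_a$, and delete the at most $L$ components that contain a top of the holding of $j_1$.

What remains of $R_s$ has value at least $(L+1)\sigma-L\sigma$, so it is rich. No dropped agent has a top in the new footprint, so~\eqref{eq:copy} still holds. Keep $M_1,\dots,M_t$ with this change. The family is disjoint by~\eqref{eq:meet}. If $t=k$, then $x_t$ lies in at most one copy. If $t<k$, then the owner $i_{t+1}$ of the seat $x_t$ is still a mover of $M_s$, because either nobody was dropped or $i_{t+1}=j_{a+1}$. In both cases we have an improvement.

All bodies of the family lie in $\bigcup_tF_t$, so the weight bound follows from (S2).\qed
\end{proof}

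\subsection{Serving All Agents}
\begin{theorem}\label{thm:main}
For every fixed $p\ge1$, the \CEGW{} problem on trees of pathwidth at most $p$, with $n\ge2$ agents, has a randomized algorithm with expected polynomial running time that always achieves the ratio $\OO(n^{1-2^{-p}}\log^cn)$, where $c=\OO(2^p)$.
\end{theorem}
\begin{proof}
\textbf{Applying an improvement.}
Every rich subtree $Q$ contains a holding with $L$ copies whose non-seat vertices lie in $Q^\circ$. To see this, apply Lemma~\ref{lem:split} with $k=L^2$. If $L$ of the subtrees share a top, they form a seated holding. Otherwise $L+1$ of them have distinct tops. These are pairwise disjoint and are not singletons, and $L$ of them avoid the top of $Q$.

To apply an improvement, delete the copy of a non-label that it meets, if there is one. Then give every label such a holding inside one of its subtrees, in place of its old holding. The result is a state, and the new vertices of $D$ lie in bodies of the improvement.

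\medskip\noindent\textbf{One run.}
Given a probability vector $z$, put $w=nz$ and start with the empty state. We perform phases $\varphi=0,1,\dots,\lfloor\log n\rfloor$. At the start of phase $\varphi$, let $N_0$ be the set of agents with fewer than $L-3\varphi$ copies, and let $d=|N_0|$. Delete the holdings of these agents. While $|N_0|>d/4$, search for a chain, apply the improvement of Lemma~\ref{lem:combine}, and remove its agent from $N_0$. If a search fails, abort the run.

A phase applies at most $d$ improvements, so at most $d/4$ agents lose four or more copies to them. At most $d/4$ agents remain in $N_0$. Hence at most $d/2$ agents end the phase with fewer than $L-3(\varphi+1)$ copies. After the last phase, every agent therefore has a copy. Thus a run that is not aborted yields welfare at least $\tau$.

\medskip\noindent\textbf{Some run succeeds.}
Let $F$ be the union of the sets $D$ over all states of a run, aborted or not. Each improvement adds weight at most $20L\lambda n/(\beta d)$ to $F$, and there are at most $L$ phases. So $z(F)\le20L^2\lambda/\beta$, whatever the random choices. One of the runs produced by Lemma~\ref{lem:spread} therefore has $y^*(F)\le60L^2\lambda n/\beta$. By Lemma~\ref{lem:chain}, this run is not aborted.

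\medskip\noindent\textbf{Ratio and running time.}
Since $K=(10L)^{5(2^p-1)}$, the ratio is at most
\[
\frac{4m}{\tau}=64L^2(L+1)K\beta\lceil n^{\gamma_p/2}\rceil=(10L)^{\OO(2^p)}\,n^{1-2^{-p}}.
\]
There are polynomially many runs, each with at most $2n$ searches. The time bounds for the search and for Lemma~\ref{lem:combine} do not use the bundles $B_i$. So they also hold for wrong guesses in the normalization, and we return the best allocation found over all guesses.\qed
\end{proof}

Together with Theorem~\ref{thm:hard}, this determines the exponent.

\begin{corollary}
Fix $p\ge1$ and assume $\NP\ne\mathsf{RP}$. On trees of pathwidth at most $p$, the infimum of all $a$ for which there is a randomized polynomial-time $\OO(n^a)$-approximation is $1-2^{-p}$. On paths and on cycles it is $1/2$.
\end{corollary}
\begin{proof}
Only cycles need an argument. For the algorithm, try deleting each edge. For hardness, use a blocking agent as in~\cite{BDDHS}: close the path of Theorem~\ref{thm:hard} with one new slot, valued only by a new agent who values nothing else. If this agent has positive utility, no other bundle crosses the slot, so the gap is preserved.\qed
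\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
Let $t$ be an integer with $1\le t\le\OPT$, and let $(B_i)$ be an optimal allocation. We maintain a partition of $T$ into $k$ subtrees, called cells, owned by distinct agents who value them at least $t/n$. For $k=1$, give $T$ to any agent.

Suppose $k<n$. Every agent $i$ has a cell $C(i)$ with $u_i(B_i\cap C(i))\ge t/n$. Start at an agent $i_0$ without a cell, and let $i_{a+1}$ be the owner of $C(i_a)$. Stop at the first $b$ such that $C(i_b)=C(i_a)$ for some $a<b$. The agents $i_0,\dots,i_b$ are distinct.

The bundles $B_{i_a}$ and $B_{i_b}$ meet the repeated cell in disjoint subtrees, so deleting one edge of the cell separates them. Give the two sides to $i_a$ and $i_b$, and give $C(i_c)$ to each other $i_c$ with $c<b$. Now $k+1$ agents are served. The algorithm finds such a partition by trying each edge and computing a bipartite matching.

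The procedure thus succeeds for every $t\le\OPT$. Binary search finds some $t\ge\OPT$ for which it succeeds, and the resulting welfare is at least $\OPT/n$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:cycles}}
\begin{proof}
We reduce from \textsc{3-SAT}. For a formula with $c$ clauses, put $k=(2c)^{\lceil1/\varepsilon\rceil}$. In this proof a slot has $k+1$ vertices.

For each variable, take two internally disjoint paths with common ends, one for each of its literals. The interior of the path of a literal has one extra vertex, and one slot for each clause containing the opposite literal. Connect these cycles in series. For each clause, a guard values the vertices of its slots at $1$. Now connect $k$ copies of this construction in series, each with its own guards. One further agent values at $1$ the $k+1$ vertices at which copies begin or end. The graph is a chain of cycles and has pathwidth two.

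If the formula is satisfiable, the last agent takes the paths of the true literals in every copy. Every guard keeps a slot, so $\OPT\ge k+1$. If the formula is unsatisfiable, a bundle with two of the $k+1$ vertices contains, in some copy, a whole literal path for every variable. These paths contain all slots of some falsified clause, whose guard then gets nothing. So $\OPT\le1$. Finally, $n=1+kc\le k^{1+\varepsilon}$, and hence the gap exceeds $n^{1-\varepsilon}$.\qed
\end{proof}
\end{document}
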